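\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{\Large\bf When are linear contracts optimal under moral hazard, adverse selection and competition?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent with exponential utility, privately known productivity and a type-dependent reservation utility controls the drift of a Brownian output through nonnegative effort. For finitely many types and a class of convex costs that includes all powers $\mu^p$, $p\ge2$, we characterise the linear menus that can be optimal among all path-dependent contracts with bounded sensitivity to output. With the risk premium held fixed, such a menu is optimal exactly up to a threshold level of risk aversion. For two types and quadratic cost the criterion is fully explicit. It shows that, once a type has an incentive to imitate, the linearity result of Packham (2018) fails outside a hypersurface of parameters. For two types we also find the leading term of the gain from nonlinear contracts as risk aversion vanishes at a fixed risk premium.
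\end{abstract}

\section{Introduction}

This note determines when a principal who faces moral hazard, private information and competition for agents should offer linear contracts. Models of bonus pay often restrict attention to linear schemes and justify this by the optimality of such schemes in continuous time. It is therefore of interest to know how far the justification reaches.

Under moral hazard alone, \citet{HM} prove that a linear function of terminal output is optimal when an agent with exponential utility controls a Brownian drift; see also \citet{SS}. \citet{Sung} obtains linear menus in a model with adverse selection, under assumptions that differ from ours and that we do not re-examine. Competition between principals makes reservation utilities depend on the type, and may reverse the direction in which types wish to imitate each other \citep{LS,Jullien,BT}. For this setting, with two types, Proposition~2 of \citet{Packham} states that the optimal menu is still linear. In continuous-time models with other preferences, adverse selection has been treated by variational methods \citep{CZ} and by tracking the continuation value of each type, which leads to a state-constrained control problem \citep{CWY,AEH}. These papers do not provide a criterion for linearity in the Holmstr\"om--Milgrom model.

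We give such a criterion for any finite number of types and any reservation utilities, and in doing so correct the statement of \citet{Packham}. Contracts may depend on the whole output path, with bounded sensitivity. Effort is nonnegative, and its marginal cost is convex and vanishes at zero. Theorem~\ref{thm:main} shows that a linear menu can be optimal only if each distorted contract satisfies one extra equation: the imitator's \emph{risk-adjusted} drift must equal the \emph{actual} drift of the type she imitates. Under a regularity condition on the cost, this equation and the usual multiplier conditions are also sufficient, up to a positive threshold of risk aversion at a fixed risk premium. For two types, Theorem~\ref{thm:gain} gives the exact leading term of the gain from nonlinearity when risk aversion is small in the same sense. Theorem~\ref{thm:quad} decides linearity explicitly, for all parameters, when there are two types and the cost is quadratic.

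The proofs rest on changes of measure. They use two known ideas: rare and severe penalties are cheap under Gaussian noise \citep{Mirrlees}, and randomisation can help to screen risk-averse agents \citep{MR,AS}.

\section{The model}

The model is that of \citet{Packham}, with $n\ge2$ types and in the weak formulation. A risk-neutral principal employs an agent with utility $U(x)=1-\e^{-\rho x}$, $\rho>0$. The agent's productivity is private information and equals $\theta_k$ with probability $\alpha_k>0$, where $0<\theta_1<\dots<\theta_n$. Type $k$ has an outside option with certainty equivalent $w_k$.

Output $Z$ is the coordinate process on $C[0,1]$. Under $P^0$, $Z/\sigma$ is a standard Brownian motion with augmented filtration $(\mathcal F_t)$. All drifts, efforts and slopes below are bounded and progressively measurable. For a drift $a$, let $P^a$ be the Girsanov measure under which
\[
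\dd Z_t=a_t\,\dd t+\sigma\,\dd W_t
\]
with $W$ a Brownian motion, and let $\E^a$ be its expectation. An agent of type $k$ who exerts effort $\mu\ge0$ induces $P^{\theta_k\mu}$ and bears the monetary cost $\int_0^1c(\mu_t)\,\dd t$.

Throughout, $c\in C^1[0,\infty)\cap C^3(0,\infty)$, $c(0)=c'(0)=0$, and $c''>0$, $c'''\ge0$ on $(0,\infty)$. Where stated, we also require
\begin{equation}\tag{R}
c'c'''\le2(c'')^2 .
\end{equation}
All of this holds for $c(\mu)=\mu^p/p$, $p\ge2$.

Write $r=\rho\sigma^2$ for the risk premium coefficient. For $x\in\mathbb R$ put
\begin{align*}
\mu_k(x)&=(c')^{-1}(\theta_kx^+), & m_k(x)&=\theta_k\mu_k(x),\\
h_k(x)&=\max_{\mu\ge0}\{\theta_kx\mu-c(\mu)\}, & f_k(x)&=h_k(x)-\tfrac r2x^2,\\
s_k(x)&=m_k(x)-c(\mu_k(x))-\tfrac r2x^2, & g_{jk}(x)&=h_j(x)-h_k(x).
\end{align*}
Under a linear contract with slope $x$, the effort, drift and surplus of type $k$ are $\mu_k(x)$, $m_k(x)$ and $s_k(x)$, and $g_{jk}(x)$ is the advantage of type $j$ over type $k$. The central quantity of this note is
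\[
D_{jk}(x)=m_j(x)-rx-m_k(x)=g_{jk}'(x)-rx .
\]

We record some elementary properties. The function $m_k=h_k'$ is concave and increasing on $[0,\infty)$, and $m_k(x)$ is strictly increasing in $k$ for $x>0$. Hence $|s_k(x)|=O(x^2)$ as $x\to\infty$. For $j>k$, the function $g_{jk}$ is nonnegative and nondecreasing, and it grows at least linearly because $g_{jk}(x)\ge(\theta_j-\theta_k)x\mu_k(x)$. Under (R) it is convex, because for $x>0$ the quantity $x^2h_k''(x)$ is the nondecreasing function $(c')^2/c''$ evaluated at $\mu_k(x)$.

For $x>0$ we have $s_k'(x)=(1-x)m_k'(x)-rx$. The first term is decreasing on $(0,1]$ and negative afterwards. So $s_k$ is strictly concave on $[0,1]$ and has a unique maximiser $b_k^*\in(0,1)$ on $\mathbb R$, with value $s_k^*>0$. Moreover, for $0<b<1$ and all $x\in\mathbb R$,
\begin{equation}\label{eq:tangent}
s_k(x)\le s_k(b)+s_k'(b)(x^+-b)-\tfrac r4(x-b)^2,\qquad |D_{jk}(x)-D_{jk}(b)|\le C_b|x-b| .
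\end{equation}
For $x<0$, the first bound uses $b^2+x^2\ge(x-b)^2/2$. The second follows from $|m_k(x)-m_k(b)|\le|x-b|\,m_k(b)/b$.

\section{The principal's problem}

A contract for type $k$ consists of a number $u$ and a real-valued slope process $\beta$. It pays $u+\xi_k(\beta)$ at time $1$, where
\[
\xi_k(\beta)=\int_0^1\beta_t\,\dd Z_t-\int_0^1f_k(\beta_t)\,\dd t .
\]
This is the representation of \citet{HM} and \citet{SS}. The sharing rules used by \citet{Packham} correspond to $\beta=c'(\mu)/\theta_k$. We also admit negative slopes, which induce zero effort.

Type $j$ obtains from this contract the certainty equivalent $u+R_{jk}(\beta)$, where the \emph{rent} $R_{jk}$ is defined by
\[
\e^{-\rho R_{jk}(\beta)}=\inf_{\mu\ge0}\E^{\theta_j\mu}\exp\Big(-\rho\Big(\xi_k(\beta)-\int_0^1c(\mu_t)\,\dd t\Big)\Big).
\]
As Proposition~\ref{prop:agent} confirms, type $k$ herself chooses $\mu_k(\beta)$ and obtains $u$. The principal's expected output net of pay is then $J_k(\beta)-u$, where
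\[
J_k(\beta)=\E^{m_k(\beta)}\int_0^1s_k(\beta_t)\,\dd t .
\]

\begin{problem}\label{problem}
Find a menu $(u_k,\beta^k)_{k\le n}$ that maximises $\sum_k\alpha_k(J_k(\beta^k)-u_k)$ subject to
\begin{enumerate}[(1)]
\item $u_j\ge u_k+R_{jk}(\beta^k)$ for all $j\ne k$;\hfill{\em (ICC)}
\item $u_k\ge w_k$ for all $k$.\hfill{\em (PC)}
\end{enumerate}
\end{problem}

Denote the supremum by $V$. We call the incentive constraints with $j>k$ \emph{downward}. They force $u_1\le\dots\le u_n$, so we assume without loss of generality that $w_1\le\dots\le w_n$.

A menu is \emph{linear} if its slopes are constants $b_k$, so that each payment is affine in $Z_1$. With observable types the principal would offer the \emph{second-best menu} $(w_k,b_k^*)_{k\le n}$ and earn $V^*=\sum_k\alpha_k(s_k^*-w_k)$. Every other menu that satisfies (PC) earns strictly less.

\section{The agent's choice of drift}

We first express the rent as an expectation under a risk-adjusted measure.

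\begin{proposition}\label{prop:agent}
For all $j,k$ and $\beta$,
\begin{equation}\label{eq:rent}
\e^{-\rho R_{jk}(\beta)}=\inf_{\mu\ge0}\E^{\theta_j\mu-r\beta}\exp\Big(-\rho\int_0^1\big[\theta_j\mu_t\beta_t-c(\mu_t)-h_k(\beta_t)\big]\dd t\Big).
\end{equation}
Consequently:
\begin{enumerate}[(a)]
\item $R_{kk}=0$, attained only by $\mu=\mu_k(\beta)$, and $R_{jk}\le0$ for $j<k$.
\item If $j>k$, then $0\le R_{jk}(\beta\one_{[0,T]})\le R_{jk}(\beta)$ for $T\in[0,1]$.
\item If $\beta$ equals a constant $x$ on $(T,1]$, then $R_{jk}(\beta)=R_{jk}(\beta\one_{[0,T]})+(1-T)g_{jk}(x)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Under $P^{\theta_j\mu}$, the exponential in the definition of $R_{jk}$ is the product of the exponential in \eqref{eq:rent} and the stochastic exponential of $-\rho\sigma\int\beta\,\dd W$. Girsanov's theorem gives \eqref{eq:rent}. The bracket is at most $g_{jk}(\beta_t)$, with equality only for $\mu_t=\mu_j(\beta_t)$. This yields (a). Effort after time $T$ does not affect the law on $\mathcal F_T$, so using $\mu_j(\beta)$ after $T$ yields (b) and (c).
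\end{proof}

In particular, $R_{jk}(b)=g_{jk}(b)$ for constant $b$. The feasibility and the profit of a linear menu therefore depend on $(\rho,\sigma)$ only through $r$.

We shall often compare $P=P^{m_k(\beta)}$, under which surplus is computed, with $Q=P^{m_j(\beta)-r\beta}$. Let $\E$ and $W$ refer to $P$. Taking $\mu=\mu_j(\beta)$ in \eqref{eq:rent} gives
\begin{equation}\label{eq:myopic}
\e^{-\rho R_{jk}(\beta)}\le\E\Big[L\,\e^{-\rho\int_0^1g_{jk}(\beta_t)\dd t}\Big],
\end{equation}
where $L=\dd Q/\dd P$ satisfies
\begin{equation}\label{eq:L}
\ln L=\frac1\sigma\int_0^1D_{jk}(\beta_t)\,\dd W_t-\frac1{2\sigma^2}\int_0^1D_{jk}(\beta_t)^2\,\dd t .
\end{equation}

The next result describes how each type responds when a small function of terminal output is added to a linear contract.

\begin{proposition}\label{prop:var}
Let $b>0$ and $\phi\in C_c^\infty(\mathbb R)$ with $\delta=\|\phi'\|_\infty\le b/2$. Put $y_j=m_j(b)-rb$ and $\Psi(t,z)=\E\,\phi(z+\sigma\sqrt{1-t}\,\mathcal N)$, with $\mathcal N$ standard normal, and write $\Psi(z)=\Psi(0,z)$. For each $j$ there are a constant $a_j$, continuous in $b$, and a slope $\gamma^j$ with $|\gamma^j-b|\le\delta$, such that
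\begin{gather}
\xi_k(b)+\phi(Z_1)=g_{jk}(b)+a_j+\xi_j(\gamma^j),\label{eq:rep}\\
a_j=\Psi(y_j)+O(\delta^2),\qquad \gamma^j_t=b+\Psi_z\big(t,Z_t+(1-t)y_j\big)+O(\delta^2/\sigma).\label{eq:exp}
\end{gather}
For fixed $r$, the implied constants do not depend on $\sigma$ or $\phi$ and are locally uniform in $b$. If the construction is applied to $\eps\phi$, then as $\eps\to0$,
\begin{equation}\label{eq:dJ}
J_k(\gamma^k)=s_k(b)+\eps\,\frac{s_k'(b)}{rb}\big(\Psi(m_k(b))-\Psi(y_k)\big)+O(\eps^2).
\end{equation}
\end{proposition}

\begin{proof}
Modify $f_j$ outside $[b/4,2b]$ so that it is $C^2$ with bounded first and second derivatives. The semilinear problem
\[
v_t+\tfrac12\sigma^2v_{zz}+f_j(b+v_z)-f_j(b)=0,\qquad v(1,\cdot)=\phi,
\]
then has a bounded classical solution with bounded gradient \citep[Ch.~V, \S8]{LSU}. As the nonlinearity is Lipschitz, the comparison principle holds. Comparing $v$ with its translates gives $|v_z|\le\delta$, so the modification is immaterial. Comparison also gives continuity in $b$. It\^o's formula yields \eqref{eq:rep} with $a_j=v(0,0)$ and $\gamma^j_t=b+v_z(t,Z_t)$.

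Since $f_j'(b)=y_j$, we have $v_t+\frac12\sigma^2v_{zz}+y_jv_z=O(\delta^2)$. Duhamel's formula gives \eqref{eq:exp}, because the gradient of the heat kernel at time $t$ has $L^1$-norm at most $1/(\sigma\sqrt t)$.

For \eqref{eq:dJ}, write $m=m_k(b)$. We have $\gamma^k-b=O(\eps)$, and $P^{m_k(\gamma^k)}$ is within $O(\eps)$ of $P^m$ in total variation. Hence
\[
J_k(\gamma^k)=s_k(b)+\eps s_k'(b)\int_0^1\Psi'\big(tm+(1-t)y_k\big)\dd t+O(\eps^2).
\]
It remains to integrate, using $m-y_k=rb$.
\end{proof}

Gaussian densities with a common variance and distinct means are linearly independent. As $\phi$ ranges over $C_c^\infty(\mathbb R)$, the values of $\Psi$ at finitely many distinct points can therefore be prescribed freely.

The following bound limits what can be gained from an arbitrary slope process.

\begin{proposition}\label{prop:bound}
Assume {\rm(R)}. Fix $r$, $j>k$ and $0<b<b_k^*$, and drop the indices from $s_k,J_k,g_{jk},D_{jk},R_{jk}$. Put $\lambda=s'(b)/g'(b)>0$, $\kappa=\lambda g''(b)-s''(b)>0$ and
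\[
\mathcal L(\beta)=J(\beta)-s(b)-\lambda\big(R(\beta)-g(b)\big).
\]
Let $\sigma^2=r/\rho$.
\begin{enumerate}[(a)]
\item If $D(b)=0$, then $\sup_\beta\mathcal L(\beta)=0$ for all sufficiently small $\rho$.
\item In general, $\displaystyle\sup_\beta\mathcal L(\beta)\le\frac{s'(b)^2D(b)^2}{4\kappa r}\,\rho+o(\rho)$ as $\rho\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\tilde g$ equal $g$ on $(-\infty,1]$ and the tangent of $g$ at $1$ on $[1,\infty)$. It is convex and Lipschitz, and $0\le\tilde g\le g$. By \eqref{eq:tangent},
\begin{equation}\label{eq:Lambda}
\Lambda(x):=s(b)-s(x)+\lambda\big(\tilde g(x)-g(b)\big)\ge\tfrac r4(x-b)^2,
\end{equation}
and $\Lambda(x)\sim\kappa(x-b)^2/2$ as $x\to b$. Set
\[
\zeta=\int_0^1\big(\tilde g(\beta_t)-g(b)\big)\dd t,\qquad F=\frac{\e^{-\rho\zeta}-1}{\rho},\qquad Y=\sqrt L-1 .
\]
Take $\rho$ so small that $\rho g(b)\le\ln2$. Since $\zeta\ge-g(b)$,
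\begin{equation}\label{eq:F}
F\le2g(b),\qquad 0\le F+\zeta\le\min\{\rho\zeta^2,|\zeta|\}.
\end{equation}
By \eqref{eq:myopic} and $\ln x\le x-1$, we have $g(b)-R(\beta)\le\E[LF]$. As $L=1+2Y+Y^2$, it follows that
\begin{equation}\label{eq:master}
\mathcal L(\beta)\le-\E\int_0^1\Lambda(\beta_t)\,\dd t+\lambda\rho\,\E\zeta^2+2\lambda\E[YF]+\lambda\E[Y^2F^+].
\end{equation}

Let $\delta^2=\E\int_0^1(\beta_t-b)^2\dd t$, and let $C$ denote constants independent of $\rho$ and $\beta$. Then $\E\zeta^2+\E F^2\le C\delta^2$. Furthermore $Y^2\le L-1-\ln L$, so \eqref{eq:L} and \eqref{eq:tangent} give
\[
\E Y^2\le\frac{\rho}{2r}\,\E\int_0^1D(\beta_t)^2\dd t\le C\rho\big(D(b)^2+\delta^2\big).
\]
By the Cauchy--Schwarz and Young inequalities, for small $\rho$ and all $\beta$,
\[
\mathcal L(\beta)\le-\tfrac r4\delta^2+C\sqrt\rho\,\delta\big(|D(b)|+\delta\big)+C\rho\big(D(b)^2+\delta^2\big)\le-\tfrac r8\delta^2+C\rho D(b)^2 .
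\]
Since $\mathcal L(b)=0$, this proves (a).

For (b), take a sequence $\rho\to0$, so that $\sigma\to\infty$, and slopes with $\mathcal L(\beta)\ge0$. The last inequality gives $\delta=O(1/\sigma)$. We expand $\sqrt L$ in quadratic mean, as is done in asymptotic statistics \citep[Ch.~7]{vdV}. By \eqref{eq:L}, $\sigma\ln L-D(b)W_1\to0$ in probability. The nonnegative variables $\sigma^2(L-1-\ln L)$ thus converge in law to $D(b)^2\mathcal N^2/2$, and their means converge to $D(b)^2/2$. They are therefore uniformly integrable, and so is $\sigma^2Y^2$.

This has two consequences. First, $\E[Y^2F^+]=o(\rho)$, because $F^+$ is bounded and tends to zero in probability. Second, $2\sigma Y-D(b)W_1\to0$ in $L^2$. Also $|F+\zeta|\le\rho^{1/2}|\zeta|^{3/2}$ by \eqref{eq:F}, so H\"older's inequality gives $\E[W_1(F+\zeta)]=o(1/\sigma)$. Hence
\[
2\E[YF]=-\frac{D(b)}\sigma\E[W_1\zeta]+o(\rho)=-\frac{D(b)}\sigma\,\E\int_0^1W_t\big(\tilde g(\beta_t)-g(b)\big)\dd t+o(\rho).
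\]
Put $\Lambda^*(y)=\sup_x\{-\Lambda(x)-y(\tilde g(x)-g(b))\}$. Then \eqref{eq:master} implies
\[
\mathcal L(\beta)\le\int_0^1\E\,\Lambda^*\big(\lambda D(b)W_t/\sigma\big)\dd t+o(\rho).
\]
By \eqref{eq:Lambda}, $0\le\Lambda^*(y)\le Cy^2$, and the supremum can be restricted to $|x-b|\le C|y|$. Thus $\Lambda^*(y)\sim g'(b)^2y^2/(2\kappa)$ as $y\to0$. Dominated convergence and $\int_0^1\E W_t^2\,\dd t=1/2$ give (b).
\end{proof}

Finally, the principal can use the noise in output as a lottery. For $I=[t_0,t_1]$, let $Z_I=Z_{t_1}-Z_{t_0}$, and let $\xi^I$ be the part of $\xi_k(\beta)$ that accrues on $I$. Two facts hold for every type $j$ and every effort $\mu$. First, since $\mu\ge0$,
\begin{equation}\label{eq:mono}
\E^{\theta_j\mu}[G(Z_I)\mid\mathcal F_{t_0}]\ge\E^0G(Z_I)\quad\text{for bounded nondecreasing }G .
\end{equation}
Second, if the slope on $I$ is a value $x$ known at $t_0$, the conditional version of the computation behind \eqref{eq:rent} gives
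\begin{equation}\label{eq:cond}
\E^{\theta_j\mu}\Big[\e^{-\rho(\xi^I-\int_Ic(\mu_t)\dd t)}\Bigm|\mathcal F_{t_0}\Big]\ge\e^{-\rho(t_1-t_0)g_{jk}(x)} .
\end{equation}

\begin{lemma}\label{lem:lottery}
Let $0<p\le q<1$ and $\eps>0$, and let $B=\{Z_I>z\}$ have $P^0$-probability $p$. There is a slope $\beta\le0$ on $I$, depending only on the increments of $Z$ in $I$, such that
\begin{gather*}
\e^{-\rho\xi^I}\ge\e^{-\rho\eps}\Big(\frac qp\one_B+\frac{1-q}{1-p}\one_{B^c}\Big),\\
\E^0\int_Is_k(\beta_t)\,\dd t\ge-\eps+\frac1\rho\Big(p\ln\frac qp+(1-p)\ln\frac{1-q}{1-p}\Big).
\end{gather*}
\end{lemma}

\begin{proof}
The expression in parentheses in the first line is a positive nondecreasing function of $Z_I$ with mean one. Choose a smooth nondecreasing majorant $G$, with $G$ and $G'$ bounded and $\E^0G(Z_I)\le\e^{\rho\eps}$. The martingale $M_t=\E^0[G(Z_I)\mid\mathcal F_t]/\E^0G(Z_I)$ satisfies $\dd M_t=-\rho\beta_tM_t\,\dd Z_t$ with $\beta\le0$ bounded. Since $h_k(\beta)=0$, we have $M_{t_1}=\e^{-\rho\xi^I}$, which gives the first bound. The second follows from the first, because $\E^0\int_Is_k(\beta_t)\,\dd t=-\E^0\xi^I$.
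\end{proof}

\begin{proposition}\label{prop:lottery}
Fix a type $k$ and $\eps>0$.
\begin{enumerate}[(a)]
\item For $0\le x\le y\le b_k^*$ and $q\in(0,1)$, there is a slope $\beta$ such that, for all $j>k$,
\begin{align*}
\e^{\rho(J_k(\beta)+\eps)}&\ge q\,\e^{\rho s_k(x)}+(1-q)\,\e^{\rho s_k(y)},\\
\e^{-\rho(R_{jk}(\beta)-\eps)}&\ge q\,\e^{-\rho g_{jk}(x)}+(1-q)\,\e^{-\rho g_{jk}(y)} .
\end{align*}
\item For every slope $\beta$ and every $K$, there is a slope $\tilde\beta$ with $J_k(\tilde\beta)\ge J_k(\beta)-\eps$ and
\[
R_{jk}(\tilde\beta)\le R_{jk}(\beta)+2\eps\quad(j>k),\qquad R_{jk}(\tilde\beta)\le-K\quad(j<k).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $H$ be the right-hand side of the first inequality, and put $p=q\e^{\rho s_k(x)}/H$. Then $p\le q$. On $[0,\delta]$ use the slope of Lemma~\ref{lem:lottery}, with $\eps/2$ in place of $\eps$. Afterwards use the slope $x$ on $B$ and $y$ on $B^c$. Type $k$ exerts no effort before $\delta$, and
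\[
p\Big(\rho s_k(x)+\ln\frac qp\Big)+(1-p)\Big(\rho s_k(y)+\ln\frac{1-q}{1-p}\Big)=\ln H .
\]
This gives the first inequality for small $\delta$. By \eqref{eq:cond}, $c\ge0$ and $g_{jk}\ge0$,
\[
\e^{-\rho R_{jk}(\beta)}\ge\e^{-\rho\eps}\inf_\mu\E^{\theta_j\mu}\Big[\frac qp\e^{-\rho g_{jk}(x)}\one_B+\frac{1-q}{1-p}\e^{-\rho g_{jk}(y)}\one_{B^c}\Big].
\]
The bracket is nondecreasing in $Z_\delta$, so \eqref{eq:mono} gives the second inequality.

(b) Keep $\beta$ on $[0,T]$, with $T<1$ so close to $1$ that $J_k(\beta\one_{[0,T]})\ge J_k(\beta)-\eps/2$. Split $[T,1]$ into consecutive intervals $I_1,I_2,I_3$ of length $\delta$. For large $N$, let $A=\{Z_{I_1}>z\}$ have $P^0$-probability $N^{-3}$. The slope is zero on $I_1$, and remains zero to the end on $A^c$. On $A$, use Lemma~\ref{lem:lottery} on $I_2$ with $p=N^{-4}$ and $q=\e^{-\rho\eps}$. Then, on $I_3$, use the slope $0$ on $A\cap B$ and the slope $N$ on $A\cap B^c$.

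The expected surplus after $T$ is at least $-N^{-3}\big(\eps-\rho^{-1}\ln(1-q)+|s_k(N)|\big)$, which tends to zero. For type $j$ and any effort, put
\[
X=\E^{\theta_j\mu}\Big[\e^{-\rho(\xi^{[T,1]}-\int_T^1c(\mu_t)\dd t)}\Bigm|\mathcal F_{T+\delta}\Big].
\]
On $A^c$ we have $X\ge1$. On $A$, the event $B$ alone contributes at least $\e^{-\rho\eps}q=\e^{-2\rho\eps}$, by \eqref{eq:mono}. With Proposition~\ref{prop:agent}(b), this gives the bound for $j>k$.

For $j<k$, \eqref{eq:cond} shows that on $A$
\[
X\ge\e^{-\rho\eps}\min\big\{qN^4,(1-q)\e^{\rho\delta g_{kj}(N)}\big\}.
\]
By \eqref{eq:mono}, $A$ has conditional probability at least $N^{-3}$ given $\mathcal F_T$. As $g_{kj}$ grows at least linearly, $\E^{\theta_j\mu}[X\mid\mathcal F_T]\ge\e^{\rho K}$ for large $N$, whatever the effort. Since $R_{jk}(\beta\one_{[0,T]})\le0$, we obtain $R_{jk}(\tilde\beta)\le-K$.
\end{proof}

\section{Optimal contracts}

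Under competition, a less productive type may be tempted by the contract of a more productive one. We first show that she can be deterred at arbitrarily small cost.

\begin{proposition}\label{prop:relax}
The value $V$ is unchanged if only {\rm(PC)} and the downward constraints are imposed. In particular, if $w_j-w_k\ge g_{jk}(b_k^*)$ for all $j>k$, then $V=V^*$, and an optimal menu exists if and only if the second-best menu is feasible.
\end{proposition}

\begin{proof}
Take a menu that satisfies (PC) and the downward constraints. Apply Proposition~\ref{prop:lottery}(b) to each contract and replace $u_k$ by $u_k+2k\eps$. For large $K$ all constraints hold, and the profit falls by at most $(2n+1)\eps$. Under the stated inequalities the second-best menu satisfies the downward constraints, and no other menu satisfying (PC) earns $V^*$.
\end{proof}

Call a feasible linear menu $(u_k,b_k)_{k\le n}$ \emph{balanced} if $0<b_k\le b_k^*$ for all $k$ and the following conditions hold, with $\lambda_k=s_k'(b_k)/(rb_k)$.
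\begin{enumerate}
\item[(B1)] Whenever $b_k<b_k^*$, there is a type $j=j(k)>k$ with $u_j=u_k+g_{jk}(b_k)$ and
\begin{equation}\label{eq:match}
\theta_j\mu_j(b_k)-\rho\sigma^2b_k=\theta_k\mu_k(b_k),\qquad\text{that is,}\quad D_{jk}(b_k)=0 .
\end{equation}
\item[(B2)] For every $k$, the number $\nu_k=\alpha_k(1+\lambda_k)-\sum_{i:\,j(i)=k}\alpha_i\lambda_i$ is nonnegative, and it vanishes if $u_k>w_k$.
\end{enumerate}
At most one $j$ satisfies \eqref{eq:match}, so $j(k)$ is well defined.

\begin{theorem}\label{thm:main}
Fix $r>0$ and a feasible linear menu, and let $\rho$ vary with $\sigma^2=r/\rho$. There is $\rho^*\in[0,\infty]$ such that the menu solves Problem~\ref{problem} if and only if $\rho\le\rho^*$. Furthermore:
\begin{enumerate}[(i)]
\item If the menu is not balanced, then $\rho^*=0$, so it is never optimal.
\item If the menu is balanced and {\rm(R)} holds, then $\rho^*>0$.
\item $\rho^*=\infty$ if and only if the menu is the second-best menu.
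\item Suppose that for some $k$ we have $0<b_k\ne b_k^*$ and \eqref{eq:match} fails for all $j>k$. Then, for every $\rho$, a feasible menu with higher profit is obtained by changing only contract $k$, to a smooth increasing function of $Z_1$.
\end{enumerate}
\end{theorem}

Apart from \eqref{eq:match}, these are familiar multiplier conditions, and $\nu_k$ is the multiplier of (PC). Equation~\eqref{eq:match} has no counterpart when only linear contracts are compared. If it fails, the principal can weaken incentives on the paths that matter most to the imitator and strengthen them on the paths that matter most for surplus. The argument for a constant control in \citet{Packham} does not account for this difference between the two laws. As the proof shows, lowering $\rho$ at fixed $r$ is the same as shortening the horizon.

\begin{proof}
\emph{The threshold.} Let $0<T<1$. The process $Z_{Tt}/T$, $t\in[0,1]$, has volatility $\sigma/\sqrt T$, and its drift is that of $Z$ at time $Tt$. It is thus the output of the model with risk aversion $T\rho$ and the same $r$. Slopes and efforts in that model correspond bijectively to slopes and efforts on $[0,T]$ in the original one. By \eqref{eq:rent}, the surplus and the rents in that model are $J_k(\beta\one_{[0,T]})/T$ and $R_{jk}(\beta\one_{[0,T]})/T$.

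Suppose that a feasible menu with promises $u_k'$ beats the linear menu at $T\rho$. At $\rho$, use its slopes on $[0,T]$ and $b_k$ afterwards, and promise $Tu_k'+(1-T)u_k$. By Proposition~\ref{prop:agent}(c), the profit and all constraints are convex combinations of those of the two menus. So the linear menu is beaten at $\rho$ as well.

Now suppose that a feasible menu $(u_k',\beta^k)$ beats it at $\rho$. Restrict the slopes to $[0,T]$ and read them in the model with risk aversion $T\rho$. As $T\uparrow1$ the surpluses tend to $J_k(\beta^k)$. By Proposition~\ref{prop:agent}(b), the rents for $j>k$ are at most $R_{jk}(\beta^k)/T$. Adding $kC(1-T)$ to $u_k'$, with $C$ a large constant, restores the downward constraints. By Proposition~\ref{prop:relax}, the linear menu is beaten at $T\rho$ for $T$ near $1$. The set of $\rho$ at which it is beaten therefore has the form $(\rho^*,\infty)$.

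\medskip
(i) Let the menu be optimal. By Proposition~\ref{prop:relax}, it is also optimal subject only to (PC) and the downward constraints.

Suppose $b_k\le0$. Replace $b_k$ by a small $x>0$ and raise $u_j$ by $h_n(x)$ for all $j>k$. This preserves those constraints and increases the profit by at least $\alpha_ks_k(x)-h_n(x)$. That amount is positive, since $s_k(x)\ge xs_k^*/b_k^*$ and $h_n(x)=o(x)$. Hence all $b_k>0$.

Now add $\eps\phi_k(Z_1)$ to contract $k$, for each $k$, and put $y_{jk}=m_j(b_k)-rb_k$. By Proposition~\ref{prop:var}, the certainty equivalent of type $j$ from contract $k$ has derivative $\Psi_k(y_{jk})$ at $\eps=0$. The profit has derivative
\begin{equation}\label{eq:dPi}
\dot\Pi=\sum_k\alpha_k\big[\lambda_k\Psi_k(m_k(b_k))-(1+\lambda_k)\Psi_k(y_{kk})\big].
\end{equation}
No choice of $(\phi_k)$ makes $\dot\Pi$ and the derivatives of all binding constraints positive. By Gordan's theorem, there are nonnegative multipliers $\ell_0$, $\nu_k$ and $\ell_{jk}$, not all zero and vanishing on slack constraints, such that for all $(\phi_k)$
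\[
\ell_0\dot\Pi+\sum_k\nu_k\Psi_k(y_{kk})+\sum_{j>k}\ell_{jk}\big[\Psi_j(y_{jj})-\Psi_k(y_{jk})\big]=0 .
\]
Choosing $\Psi_k=k$ at all the points involved shows that $\ell_0\ne0$, so let $\ell_0=1$.

The points $y_{kk}<y_{k+1,k}<\dots<y_{nk}$ are distinct, and $m_k(b_k)>y_{kk}$. Since the values of $\Psi_k$ can be prescribed freely, the total coefficient at each point vanishes. Thus $\ell_{jk}=0$ unless $y_{jk}=m_k(b_k)$, which is \eqref{eq:match}. If some $j>k$ satisfies \eqref{eq:match}, then $\alpha_k\lambda_k=\ell_{jk}$; otherwise $\lambda_k=0$. In both cases $\lambda_k\ge0$, so $b_k\le b_k^*$, and (B1) holds. The coefficient at $y_{kk}$ gives (B2).

\medskip
(ii) Let $(u_k',\beta^k)$ be feasible. Add to its profit the nonnegative terms $\nu_k(u_k'-w_k)$ and, whenever $b_k<b_k^*$, the terms $\alpha_k\lambda_k\big(u'_{j(k)}-u_k'-R_{j(k)k}(\beta^k)\big)$. By the definition of $\nu_k$, the promises cancel. The profit is thus at most
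\[
\sum_k\alpha_k\big[J_k(\beta^k)-\lambda_kR_{j(k)k}(\beta^k)\big]-\sum_k\nu_kw_k ,
\]
where the rent term is absent if $b_k=b_k^*$. Equality holds for the balanced menu. If $b_k=b_k^*$, the $k$-th bracket is maximised by $b_k$. Otherwise \eqref{eq:match} gives $\lambda_k=s_k'(b_k)/g'_{j(k)k}(b_k)$, and Proposition~\ref{prop:bound}(a) shows that $b_k$ maximises the bracket for small $\rho$.

\medskip
(iii) A feasible second-best menu is optimal for every $\rho$. Conversely, Proposition~\ref{prop:lottery}(a) with $x=0$, $y=b_k^*$ and $q=1/2$ gives slopes with $J_k\ge s_k^*-1/\rho$ and $R_{jk}\le1/\rho$ for $j>k$, because $\ln2<1$. The promises $w_k+k/\rho$ then satisfy (PC) and the downward constraints, so $V\ge V^*-(n+1)/\rho$. Any feasible linear menu other than the second-best one earns a fixed amount less than $V^*$, and is beaten for large $\rho$.

\medskip
(iv) The $n+1$ points $y_{1k},\dots,y_{nk},m_k(b_k)$ are distinct, and $\lambda_k\ne0$. Perturb only contract $k$. Choose $\Psi_k(y_{kk})=1$ and $\Psi_k(y_{jk})=-1$ for $j\ne k$, and choose $\Psi_k(m_k(b_k))$ so that \eqref{eq:dPi} is positive. For small $\eps>0$ the contract becomes more attractive to type $k$ and less attractive to every other type. All constraints are preserved and the profit rises.
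\end{proof}

For the remainder let $n=2$, as in \citet{Packham}. Write $s=s_1$, $J=J_1$, $g=g_{21}$, $D=D_{21}$, $R=R_{21}$ and $\Delta=w_2-w_1$. Under the second-best menu, the productive type has an incentive to imitate exactly when $\Delta<g(b_1^*)$. In that case, and under (R), let $b$ be the maximiser on $[0,b_1^*]$ of the strictly concave function
\[
\alpha_1s(x)-\alpha_2\max\{\Delta,g(x)\}.
\]
One-sided derivatives show that $0<b<b_1^*$ and $g(b)\ge\Delta$. Define $\lambda$, $\kappa$ and $\mathcal L$ as in Proposition~\ref{prop:bound}. The same derivatives give $\alpha_1\lambda\le\alpha_2$, with equality if $g(b)>\Delta$. Consequently
\[
\alpha_2\max\{\Delta,y\}\ge\alpha_2g(b)+\alpha_1\lambda\big(y-g(b)\big)\quad\text{for all }y .
\]
Let $V_0$ be the profit of the linear menu $(w_1,b)$, $(w_1+g(b),b_2^*)$. Every feasible menu has $u_1\ge w_1$ and $u_2\ge w_1+\max\{\Delta,R(\beta^1)\}$, so
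\begin{equation}\label{eq:two}
\text{its profit is at most }V_0+\alpha_1\mathcal L(\beta^1).
\end{equation}
By \eqref{eq:Lambda}, $\mathcal L\le0$ for constant slopes. Hence no feasible linear menu earns more than $V_0$. The menu defining $V_0$ is feasible if $b\le b_2^*$.

\begin{theorem}\label{thm:gain}
Let $n=2$, assume {\rm(R)}, and let $\Delta<g(b_1^*)$. As $\rho\to0$ with $r=\rho\sigma^2$ fixed,
\[
V=V_0+\alpha_1\,\frac{s'(b)^2D(b)^2}{4\kappa r}\,\rho+o(\rho).
\]
\end{theorem}

The proof approaches this gain by adding to the contract of type $1$ a truncation of
\[
-\frac{s'(b)D(b)}{2\kappa\sigma^2}\,Z_1^2 .
\]
The correction is thus concave if the imitator's risk-adjusted drift exceeds the drift of type $1$, and convex if it falls short of it.

\begin{proof}
The upper bound follows from \eqref{eq:two} and Proposition~\ref{prop:bound}(b).

For the lower bound, fix an even $\phi\in C_c^\infty(\mathbb R)$ and let $\eta(t,y)=\E\,\phi'(y+\sqrt{1-t}\,\mathcal N)$. For $x$ near $b$ and large $\sigma$, apply Proposition~\ref{prop:var} to $\xi_1(x)+\phi(Z_1/\sigma)$. Write $\beta=\gamma^1$ and $\gamma=\gamma^2$. By \eqref{eq:exp}, both slopes equal
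\[
x+\sigma^{-1}\eta(t,Z_t/\sigma)+O(\sigma^{-2}).
\]
By \eqref{eq:rep}, $R(\beta)=g(x)+a_2-a_1=\xi_1(\beta)-\xi_2(\gamma)$, and this is continuous in $x$. Take the expectation of the last expression under $Q$, whose drift is $f_2'(\beta)$. Taylor's formula for $f_2$ gives
\[
R(\beta)=\E^Q\int_0^1g(\beta_t)\,\dd t+O(\sigma^{-4}).
\]
Under both $P$ and $Q$, the process $Z/\sigma$ is within $O(1/\sigma)$ of a Brownian motion. Since $\phi'$ is odd, it follows that $R(\beta)=g(x)+O(\sigma^{-2})$, uniformly for $x$ near $b$. As $g'(b)>0$, we can choose $x=b+O(\sigma^{-2})$ with $R(\beta)=g(b)$.

The menu $(w_1,\beta)$, $(w_1+g(b),b_2^*)$ satisfies (PC) and the downward constraint. By Proposition~\ref{prop:relax}, $V\ge V_0+\alpha_1\mathcal L(\beta)$. Under $P$ we have $\beta_t=b+\eta_t/\sigma+O(\sigma^{-2})$ with $\eta_t=\E[\phi'(W_1)\mid\mathcal F_t]$, and $L=1+D(b)W_1/\sigma+O(\sigma^{-2})$ in $L^1$. With $\Lambda$ and $\zeta$ as in the proof of Proposition~\ref{prop:bound},
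\begin{align*}
\mathcal L(\beta)&=-\E\int_0^1\Lambda(\beta_t)\,\dd t-\lambda\E[(L-1)\zeta]+O(\sigma^{-4})\\
&=-\frac1{\sigma^2}\,\E\int_0^1\Big(\frac\kappa2\eta_t^2+s'(b)D(b)W_t\eta_t\Big)\dd t+o(\sigma^{-2}).
\end{align*}
After taking the limit in $\sigma$, let $\phi$ run through smooth even truncations of $-s'(b)D(b)y^2/(2\kappa)$ such that $\phi'(W_1)\to-s'(b)D(b)W_1/\kappa$ in $L^2$. The coefficient of $\sigma^{-2}=\rho/r$ tends to $s'(b)^2D(b)^2/(4\kappa)$.
\end{proof}

For the quadratic cost $c(\mu)=\mu^2/2$, linearity can be decided explicitly for every $\rho$ and $\sigma$. Put $d=\theta_2^2-\theta_1^2$. Then $b_k^*=\theta_k^2/(\theta_k^2+r)$ and, for $x\ge0$,
\[
s(x)=\theta_1^2x-\tfrac12(\theta_1^2+r)x^2,\qquad g(x)=\tfrac12dx^2,\qquad D(x)=(d-r)x .
\]
If $\Delta<g(b_1^*)$, then
\[
b=\max\Big\{\frac{\theta_1^2}{\theta_1^2+r+d\,\alpha_2/\alpha_1},\sqrt{\frac{2\Delta}d}\Big\},\qquad\lambda=\frac{\theta_1^2-(\theta_1^2+r)b}{d\,b}.
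\]

\begin{theorem}\label{thm:quad}
Let $n=2$ and $c(\mu)=\mu^2/2$.
\begin{enumerate}[(i)]
\item If $g(b_1^*)\le\Delta\le g(b_2^*)$, the second-best menu is optimal.
\item If $\Delta>g(b_2^*)$, then $V=V^*$, and no menu, linear or not, is optimal.
\item If $\Delta<g(b_1^*)$, an optimal linear menu exists if and only if $\theta_2^2-\theta_1^2=\rho\sigma^2$ and
\begin{equation}\label{eq:crit}
\e^{\rho(s(x)-s(b))}+\lambda\,\e^{-\rho(g(x)-g(b))}\le1+\lambda\qquad\text{for all }x\in[0,b_1^*].
\end{equation}
\end{enumerate}
\end{theorem}

For example, take $\theta_1=\rho=\sigma=1$, $\theta_2=2$, $\alpha_1=\alpha_2$ and $w_1=w_2$. The best linear menu has slopes $1/5$ and $4/5$, and $D(1/5)=2/5\ne0$. By Theorem~\ref{thm:main}(iv), it is beaten by a menu of smooth increasing functions of terminal output. This is a counterexample to Proposition~2 of \citet{Packham}, and it uses neither path dependence nor negative slopes.

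\begin{proof}
The second-best menu is feasible exactly in case (i), and (ii) follows from Proposition~\ref{prop:relax}. In case (iii) we have $b<b_1^*<b_2^*$, so the menu defining $V_0$ is a best feasible linear menu. If $d\ne r$, it is not optimal, by Theorem~\ref{thm:main}(iv). Let $d=r$ from now on. Then $D(x)=rx^-$ for all real $x$.

Suppose that \eqref{eq:crit} holds. It extends to all $x\ge0$, since both terms decrease beyond $b_1^*$. Given $\beta$, let $X=(\int_0^1(\beta_t^+)^2\dd t)^{1/2}$. Then $\int_0^1g(\beta_t)\,\dd t=g(X)$ and $\int_0^1s(\beta_t^+)\,\dd t\le s(X)$. By \eqref{eq:L},
\[
\E\ln L=-\rho\,\E\int_0^1\tfrac r2(\beta_t^-)^2\dd t .
\]
Since $s(x)=s(x^+)-\frac r2(x^-)^2$, Jensen's inequality and \eqref{eq:myopic} give
\[
\rho J(\beta)\le\E[\rho s(X)+\ln L]\le\ln\E\big[L\e^{\rho s(X)}\big],\qquad\e^{-\rho R(\beta)}\le\E\big[L\e^{-\rho g(X)}\big].
\]
Averaging \eqref{eq:crit} at $x=X$ under $Q$ now yields
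\[
\e^{\rho(J(\beta)-s(b))}+\lambda\,\e^{-\rho(R(\beta)-g(b))}\le1+\lambda .
\]
As $\e^y\ge1+y$, we get $\mathcal L(\beta)\le0$. By \eqref{eq:two}, $V=V_0$.

Suppose instead that \eqref{eq:crit} fails at $x$. Consider the plane curve
\[
\Gamma(y)=\big(\e^{\rho(s(y)-s(b))},\ \e^{-\rho(g(y)-g(b))}\big).
\]
We have $\Gamma(b)=(1,1)$, and $\Gamma'(b)$ is a positive multiple of $(\lambda,-1)$. The vector $\Gamma(x)-\Gamma(b)$ has positive inner product with $(1,\lambda)$. So, for some real $a$, both coordinates of $\Gamma(x)-\Gamma(b)+a\Gamma'(b)$ are positive. For small $q>0$, both coordinates of $q\Gamma(x)+(1-q)\Gamma(b+aq)$ then exceed one.

Apply Proposition~\ref{prop:lottery}(a) to the two slopes $x$ and $b+aq$, taken in increasing order with their respective weights. It gives $\beta$ with $J(\beta)>s(b)$ and $R(\beta)<g(b)$. Replacing $b$ by $\beta$ in the linear menu raises the profit and preserves (PC) and the downward constraint. Hence $V>V_0$ by Proposition~\ref{prop:relax}.
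\end{proof}

When the second-best menu violates a downward constraint and no linear menu is optimal, we have not determined whether the supremum in Problem~\ref{problem} is attained.

\end{document}
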